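\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{hypo}{Hypothesis}

\def\rr{\mathbb{R}}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\Lip{\mathrm{Lip}}
\def\dd{\mathrm{d}}
\def\Corr{\mathrm{Corr}}
\def\E{\mathcal{E}_{n}}
\def\Epert{\widetilde{\mathcal{E}}_{n}}
\def\LL{\mathcal{L}}
\def\HH{\mathcal{H}}

\title{Exact asymptotics of the empirical measure for chaos plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $y_j=x_j+\varepsilon\xi_j$ be a bounded stationary signal in $\rr^d$, $d\geq2$, observed with bounded independent noise. We show that the Kantorovich distance between the empirical measure of $n$ observations and the law of $y_0$, divided by $\sqrt{\log n/n}$ if $d=2$ and by $n^{-1/d}$ if $d\geq3$, converges in mean to $c_d\int\rho^{1-1/d}$. Here $\rho$ is the density of the absolutely continuous part of that law. The constant $c_d$ depends only on $d$, and $c_2$ is given by a radial Monge-Amp\`ere equation.

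This holds in two situations. In the first, the noise has a square-integrable density and the signal satisfies a variance inequality. In the second, the noise may be absent: the signal comes from a Young tower with square-integrable return time, the observations are almost surely distinct, and their law has finite logarithmic energy. Examples are the H\'enon attractor for Benedicks-Carleson parameters with noise uniform in a disc, the baker's map without noise, and independent uniform points.
\end{abstract}
\maketitle

\section{Introduction}

A chaotic system is usually known through one finite and noisy time series. The most basic estimator built from such data is the empirical measure. Its Kantorovich distance $\kappa$ to the limit measure is the largest error made on the average of a $1$-Lipschitz observable.

Maldonado \cite{Mal} showed that the concentration inequalities of Chazottes and Gou\"ezel \cite{ChGo} survive observational noise. As a consequence, $\kappa$ lies within $O(n^{-1/2})$ of its expected value. Concentration does not locate that expected value. In dimension one, \cite{Mal} uses a bound of order $n^{-1/4}$ from \cite{ChCS}. Larger dimensions, which include the H\'enon attractor, are left open there.

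We determine the expected value, with its constant, in every dimension $d\geq2$. Let $\Epert$ be the empirical measure of the observations and $\nu$ their common law, whose absolutely continuous part has density $\rho$. In the plane our result is
\begin{equation}\label{intro}
\sqrt{\frac{n}{\log n}}\;\kappa(\Epert,\nu)\longrightarrow\frac{v(0)}{\sqrt{4\pi}}\int\sqrt{\rho}\qquad\text{in mean},
\end{equation}
where $v$ is the radial concave solution of
\begin{equation}\label{MA}
v^2\det D^2v=1\quad\text{in the unit disc},\qquad v=0\quad\text{on the unit circle}.
\end{equation}
If the noise has a square-integrable density, we need only a variance bound for Birkhoff sums, which follows from each of the concentration inequalities used in \cite{Mal}. For Young towers with square-integrable return time we need no noise, provided that the observations are distinct and $\nu$ has finite logarithmic energy. In both cases the time series is, to first order, exactly as good as an independent sample. Correlations do not enter the constant.

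For independent uniform points in a square, the order $\sqrt{\log n/n}$ is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. The existence of a limit is posed as a problem in \cite[Section 4.3]{Tal}. For the quadratic cost the limit was predicted in \cite{CLPS} and proved by Ambrosio, Stra and Trevisan \cite{AST}, through a linearization which does not give the constant for $\kappa$. We do not know an earlier proof of \eqref{intro}, even for independent points. For independent points and $d\geq3$, the formula goes back to Dobri\'c and Yukich \cite{DY}; see also \cite{BB}. For mixing sequences and Markov chains, bounds on the rate are given in \cite{BL,FG,Klo}, and the planar quadratic problem is studied in \cite{CM}.

In the plane we treat the logarithm of the frequency as time. The gradient of a test function and the flow which transports the mass then become martingales, and \eqref{MA} describes the optimal pair. Several ingredients have predecessors. Test functions are built scale by scale in \cite{AKT}, and Fourier smoothing is used in \cite{AST,BL}. The passage between Fourier multipliers and martingale transforms through separated frequencies is Bourgain's \cite{Bou}. The logarithm of the scale also serves as time in critical homogenization \cite{CMOW}. We restore the Lipschitz constraint with a truncation theorem of M\"uller \cite{Mul}.

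Section 2 contains the hypotheses, some examples and the definition of the constants. Section 3 contains the main theorem, its proof, and a corollary on almost sure convergence. Section 4 gives applications.

\section{Generalities}

\subsection{Observed systems}
A \textsl{signal}~is a stationary sequence $(x_j)_{j\geq0}$ with values in a compact subset of $\rr^d$. We have in mind $x_j=\varphi(T^jx)$, where $x$ is drawn from a $T$-invariant measure and $\varphi$ is an observable, for instance the identity. The law of $x_0$ is denoted by $\mu$.

\begin{defi}
Let $(\xi_j)$ be i.i.d.\ and independent of the signal, with $|\xi_j|\leq1$. For a fixed $\varepsilon\geq0$, the \textsl{observed system} is $y_j=x_j+\varepsilon\xi_j$.
\end{defi}

We write $\nu$ for the law of $y_0$, $\rho$ for the density of its absolutely continuous part, and
\[
\Epert=\frac1n\sum_{j<n}\delta_{y_j},\qquad
\kappa(\Epert,\nu)=\sup_{\Lip(f)\leq1}\big(\Epert(f)-\nu(f)\big).
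\]
The letter $C$ denotes constants which do not depend on $n$ and may change from line to line.

\subsection{Hypotheses}

\begin{hypo}\label{H1}
The variable $\varepsilon\xi_0$ has a density in $L^2(\rr^d)$, and for all $n$ and all Lipschitz $f$,
\[
\mathrm{Var}\Big(\sum_{j<n}f(x_j)\Big)\leq Cn\,\Lip(f)^2.
\]
\end{hypo}

For the second hypothesis we isolate the properties of Young towers that we use.

\begin{defi}
The signal \textsl{comes from a tower} if there are a stationary sequence $\omega=(\omega_i)_{i\in\zz}$ with law $m$, integrable integer return times $R_i=R(\omega_i)\geq1$, points $x_{i,\ell}=\pi(\sigma^i\omega,\ell)$ for $0\leq\ell<R_i$ (where $\sigma$ is the shift), and a number $\vartheta<1$, such that the following hold.
\begin{itemize}
\item[(T1)] For $k\geq1$, the joint law of $(\omega_i)_{i\leq0}$ and $(\omega_i)_{i\geq k}$ has a density with respect to the product of its two marginals, and this density is within $C\vartheta^k$ of $1$.
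\item[(T2)] For $k\geq0$, the point $x_{i,\ell}$ is almost surely within $C\vartheta^k$ of a function of $(\omega_{i-k},\dots,\omega_{i+k},\ell)$.
\item[(T3)] The signal is obtained by drawing $\omega$ from $R_0\,m/\bar R$, where $\bar R=\int R_0\,\dd m$, then drawing $\ell<R_0$ uniformly, and listing the points in lexicographic order from $x_{0,\ell}$ on.
\end{itemize}
\end{defi}

\begin{hypo}\label{H2}
The signal comes from a tower with $\int R_0^2\,\dd m<\infty$. Moreover $\pp(y_0=y_k)=0$ for all $k\geq1$, and $\nu$ has finite logarithmic energy:
\[
\int_0^1\Corr(r)\frac{\dd r}{r}<\infty,\qquad\text{where }\Corr(r)=\nu\otimes\nu\,(|y-y'|\leq r).
\]
\end{hypo}

Here $\varepsilon=0$ is allowed. The energy condition holds if $\nu$ has a density in some $L^q$, $q>1$. If $y_j=T^jx$ and the invariant measure is ergodic and non-atomic, the observations are automatically distinct.

\subsection{Examples}

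\begin{ex}\label{ex-young}
A H\"older observable of a system modeled by a Young tower \cite{You} comes from a tower. The $\omega_i$ label the successive returns to the base. Property (T1) is the exponential $\psi$-mixing of Gibbs-Markov maps \cite{AD}, and (T2) follows from the contraction axioms. If the tower is aperiodic with exponential tails, Lipschitz observables also satisfy the variance bound of Hypothesis \ref{H1}, by \cite{ChGo}. This includes the H\'enon maps with Benedicks-Carleson parameters \cite{BY}.
\end{ex}

\begin{ex}\label{ex-baker}
The baker's map of the unit square, with Lebesgue measure and $\varepsilon=0$, satisfies Hypothesis \ref{H2}. Take $R=1$ and let the $\omega_i$ be the binary digits of the two coordinates.
\end{ex}

\begin{ex}\label{ex-iid}
A constant signal with uniform noise is an independent uniform sample. It satisfies Hypothesis \ref{H1}.
\end{ex}

\subsection{The constants}\label{constants}
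Consider the equation
\begin{equation}\label{ode}
w(0)=1,\qquad w'(r)=-\Big(\int_0^r\frac{2s\,\dd s}{w(s)^2}\Big)^{1/2}.
\end{equation}
If $w(r)=W(r^2)$, it reads $W'(z)=-\frac12\big(\int_0^1W(tz)^{-2}\dd t\big)^{1/2}$. Picard iteration gives a unique solution near $0$, and this solution is analytic. As long as $w>0$ it continues as a solution of $w^2w'w''=r$. Since $w'\leq-r$, it reaches $0$ at some $r_0\leq\sqrt2$. Moreover $|w'(r)|\to\infty$ as $r\to r_0$. Otherwise we would have $w\leq C(r_0-r)$, and the integral in \eqref{ode} would diverge.

The function $v(p)=w(r_0|p|)/r_0$ is smooth in the open unit disc and continuous up to the boundary. Its Hessian is negative definite, and it solves \eqref{MA}. We put
\[
c_2=\frac{v(0)}{\sqrt{4\pi}}=\frac1{2\sqrt\pi\,r_0}.
\]
Numerically, $r_0\approx1.17$ and $c_2\approx0.24$.

For $d\geq3$, let $\Gamma^\lambda$ be a Poisson process of intensity $\lambda$ on $\rr^d$, minus its mean. Let $Q_\ell$ be the centered open cube of side $\ell$. For a signed measure $\Gamma$ and $|p|\leq1$, set
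\[
U_\ell(\Gamma,p)=\sup\{\Gamma(g):\ g\text{ Lipschitz},\ g=0\text{ off }Q_\ell,\ |\nabla g+p|\leq1\text{ a.e.}\}.
\]
We put $c_d=\sup_\ell\ell^{-d}\,\ee\,U_\ell(\Gamma^1,0)$. This is positive, and we shall see that it is finite.

\section{Main theorem \& corollary}

Let $\alpha_n=\sqrt{\log n/n}$ if $d=2$, and $\alpha_n=n^{-1/d}$ if $d\geq3$.

\begin{thm}\label{main}
Let $d\geq2$. If the observed system satisfies Hypothesis \ref{H1} or Hypothesis \ref{H2}, then
\[
\lim_{n\to\infty}\ee\,\Big|\frac{\kappa(\Epert,\nu)}{\alpha_n}-c_d\int\rho^{1-1/d}\Big|=0.
\]
\end{thm}

\begin{rem}
The variance bound is not enough without noise. Repeat each point of an independent uniform sample twice, with a random phase. The bound holds, but the limit is multiplied by $2^{1/d}$. The same example shows why Hypothesis \ref{H2} asks for distinct observations.
\end{rem}

\begin{rem}
In the plane, square integrability cannot be weakened to $m(R_0>n)=O(n^{-2})$. Take the Manneville-Pomeau map with parameter $1/2$, place its orbit on a line in the plane, and add noise uniform in a disc. The centered sum of the first coordinates, divided by $\sqrt{n\log n}$, has a non-degenerate Gaussian limit \cite{Gou}. Its absolute value is at most $\kappa(\Epert,\nu)/\alpha_n$, so this ratio cannot converge to a constant. We do not claim that the moment condition is optimal for $d\geq3$.
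\end{rem}

The proof occupies Sections \ref{field} to \ref{end}. The dynamics is used only in the first and the last of them.

\subsection{The fluctuation field}\label{field}
By scaling we assume that the $y_j$ lie in the unit ball. Let $D$ be the centered ball of radius $2$, and let $\LL$ be the set of $1$-Lipschitz functions vanishing off $D$. For a signed measure $\zeta$ on the unit ball, $|\zeta|$ is its total variation, $\hat\zeta(k)=\zeta(e^{-ik\cdot})$, and
\[
\|\zeta\|=\sup_{f\in\LL}\zeta(f)\leq2|\zeta|.
\]
A $1$-Lipschitz function with $f(0)=0$ is unchanged on the unit ball when it is clipped between $\pm(2-|z|)_+$. Hence $\kappa(\Epert,\nu)=\|\Epert-\nu\|$.

Under Hypothesis \ref{H1} we put $\zeta_n=\sqrt n(\Epert-\nu)$. Under Hypothesis \ref{H2} we attach an independent sequence of noise values to each $\omega_i$. This preserves (T1) and gives points $y_{i,\ell}$ satisfying (T2). Until Section \ref{end} we then work under $m$, with
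\[
\eta_i=\sum_{\ell<R_i}\delta_{y_{i,\ell}},\qquad N=\lfloor n/\bar R\rfloor,\qquad
\zeta_n=\frac1{\sqrt n}\sum_{i=1}^N(\eta_i-\bar R\nu).
\]
Note that $\ee\eta_i=\bar R\nu$.

A \textsl{probe} is a sequence of real functions $K_n$ such that, for some $\beta,A>0$ and all large $n$,
\[
\mathrm{supp}\,K_n\subset\{|z|\leq n^{-\beta}\},\qquad\|K_n\|_2\leq A,\qquad\Lip(K_n)\leq n^A,
\]
and such that $\sup_k|k|\,|\hat K_n(k)|\to0$. Let $\psi_n(t)=n(e^{it/\sqrt n}-1-it/\sqrt n)$. Then $|\psi_n(t)|\leq t^2/2$ and $\mathrm{Re}\,\psi_n\leq0$.

\begin{prop}\label{dyn}
Under either hypothesis the following hold.
\begin{itemize}
\item[(P1)] $\ee|\zeta_n|^2\leq Cn$, and $\ee\int_{|k|\leq\Lambda}|\hat\zeta_n(k)|^2\dd k\leq C\Lambda^d$ for all $\Lambda\geq1$.
\item[(P2)] For two probes $K_n,K_n'$, and in Lebesgue measure with respect to $(z,z')\in D^2$,
\[
\ee\,e^{iK_n*\zeta_n(z)+iK_n'*\zeta_n(z')}-\exp\Big(\rho(z)\int\psi_n\circ K_n+\rho(z')\int\psi_n\circ K_n'\Big)\longrightarrow0.
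\]
\end{itemize}
\end{prop}

\begin{proof}
The first bound of (P1) is clear. For (P2), put $u=K_n(z-\cdot)+K_n'(z'-\cdot)$. The two terms have disjoint supports for large $n$ if $z\neq z'$. We may take the same $\beta$ for both probes, and their $L^1$ norms are $O(n^{-\beta})$.

The functions $\psi_n\circ K_n$ are bounded in $L^1$ and have shrinking supports. Therefore $(\psi_n\circ K_n)*\nu-\rho\int\psi_n\circ K_n\to0$ in measure. For the absolutely continuous part of $\nu$, this follows from the continuity of translations in $L^1$. For the singular part, it holds because all but an arbitrarily small mass lies on a compact null set. So (P2) reduces to
\begin{equation}\label{goal}
\ee\,e^{i\zeta_n(u)}-\exp\nu(\psi_n\circ u)\longrightarrow0\quad\text{in measure}.
\end{equation}

\smallskip\noindent\textit{Under Hypothesis \ref{H1}.}
Let $p$ be the density of $\varepsilon\xi_0$ and $\E=\frac1n\sum_{j<n}\delta_{x_j}$. Write $\zeta_n=\zeta'+\zeta''$ with $\zeta''=\sqrt n\,p*(\E-\mu)$. Given the signal, $\zeta'$ is a sum of independent centered terms. Thus
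\[
\ee|\hat\zeta'(k)|^2\leq1,\qquad\ee|\hat\zeta''(k)|^2\leq C|k|^2|\hat p(k)|^2.
\]
Since $p\in L^2$, this gives (P1). It also gives $\ee\|K_n*\zeta''\|_2^2\to0$, so we may replace $\zeta_n$ by $\zeta'$ in \eqref{goal}.

Let $\tau_j=\ee(e^{iu(y_j)/\sqrt n}-1\mid x_j)$. Young's inequality gives
\[
\iint\sum_j|\tau_j|^2\,\dd z\,\dd z'\leq C(\|K_n\|_1^2+\|K_n'\|_1^2)\|p\|_2^2\longrightarrow0.
\]
So we may replace $\prod(1+\tau_j)$ by $\exp\sum\tau_j$. The conditional characteristic function of $\zeta'(u)$ is therefore $\exp\int(\psi_n\circ u)(p*\E)$, up to an error tending to $0$ in measure and probability. Finally
\[
\iint\Big|\int(\psi_n\circ u)(p*\E-\rho)\Big|\,\dd z\,\dd z'\leq C\|p*\E-\rho\|_1.
\]
The expectation of the right side tends to $0$. This follows from the variance bound when $p$ is smooth, and by approximation in $L^1$ in general.

\smallskip\noindent\textit{Under Hypothesis \ref{H2}.}
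Let $\Pi_k(r)$ be the expected number of pairs $(\ell,\ell')$ with $|y_{0,\ell}-y_{k,\ell'}|\leq r$, where $\ell\neq\ell'$ if $k=0$. Since $R_0\in L^2$ and the observations are distinct, $\Pi_k(r)\to0$ as $r\to0$ for each $k$. For $k\geq1$, apply (T2) with windows of radius $\lfloor(k-1)/2\rfloor$, and then (T1). We get
\[
\Pi_k(r)\leq C\,\Corr(r+C\vartheta^{k/2})\leq C\,\Corr(2r)+C\,\Corr(2C\vartheta^{k/2}).
\]
By the energy condition, the last term is summable in $k$, and $\Corr(r)\log(1/r)\to0$. Hence, for every $A'$,
\begin{equation}\label{pairs}
\sum_{0\leq k\leq A'\log(1/r)}\Pi_k(2r)\longrightarrow0\qquad(r\to0).
\end{equation}

Let $r\leq1/2$, and let $K$ be supported in $\{|z|\leq r\}$ with $\|K\|_2\leq A$ and $\Lip(K)\leq r^{-A}$. We claim that
\begin{equation}\label{cov}
\sum_{k\geq0}\int\big|\mathrm{Cov}\big(K*\eta_0(z),K*\eta_k(z)\big)\big|\,\dd z\leq C_A.
\end{equation}
By Cauchy-Schwarz in $z$, the $k$-th term is at most $C(\Pi_k(2r)+\Corr(2r)+1_{k=0})$. By (T2) with windows of radius $\lfloor k/3\rfloor$ and (T1), it is also at most $Cr^{-2A}\vartheta^{k/3}$. We use the first bound and \eqref{pairs} for $k\leq A'\log(1/r)$, with $A'$ large, and the second bound for the remaining $k$. This proves \eqref{cov}.

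Take $K=r^{-d/2}\phi(\cdot/r)$, where $\phi\geq0$ is a smooth bump in the unit ball and $r=1/(2\Lambda)$. Then $|\hat K|^2\geq\Lambda^{-d}/C$ for $|k|\leq\Lambda$, while $\ee\|K*\zeta_n\|_2^2\leq C$ by \eqref{cov}. This gives (P1).

For \eqref{goal} we use Bernstein's blocks. Let $M=\lceil A'\log n\rceil$ with $A'$ large. By \eqref{pairs} there are integers $b=b_n\leq M^2$ such that $b/M\to\infty$ and $\sum_{k\leq b}\Pi_k(2n^{-\beta})\to0$. Divide $\{1,\dots,N\}$ into $N_1$ blocks of length $b$, separated by gaps of length $3M$, so that $N_1b\bar R/n\to1$. By \eqref{cov}, the indices outside the blocks contribute $o(1)$ to $\zeta_n(u)$ in mean square, after integration in $(z,z')$.

Replacing the points by their approximations with windows of radius $M$ costs $O(n^{A+1}\vartheta^M)=o(1)$ in mean. After this replacement, (T1) factorizes the characteristic function over the blocks, with an error $O(n\vartheta^M)$. Undoing the replacement, we are left with
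\[
\big(\ee\,e^{i(W-\ee W)}\big)^{N_1},\qquad W=\frac1{\sqrt n}\sum_{i=1}^b\eta_i(u).
\]
An induction shows that $|e^{i\sum t_j}-1-\sum(e^{it_j}-1)|\leq\sum_{j<j'}|t_j||t_{j'}|$ for real $t_j$. So $\tau=\ee e^{iW}-1$ satisfies
\[
N_1\Big|\tau-i\ee W-\frac{b\bar R}n\nu(\psi_n\circ u)\Big|\leq C\sum_{k\leq b}\ee\sum_{\ell,\ell'}|u(y_{0,\ell})|\,|u(y_{k,\ell'})|,
\]
where again $\ell\neq\ell'$ if $k=0$. The integral of the right side over $D^2$ is at most
\[
C\sum_{k\leq b}\Pi_k(2n^{-\beta})+Cb\|K_n\|_1\|K_n'\|_1\longrightarrow0.
\]
Also $N_1|\tau|^2\leq Cb\,\nu(|u|)^2\to0$ in measure, because $\iint\nu(|u|)=O(n^{-\beta})$. Since $\nu(\psi_n\circ u)$ is bounded in $L^1(D^2)$, we conclude that $N_1(\log(1+\tau)-i\ee W)-\nu(\psi_n\circ u)\to0$ in measure. This is \eqref{goal}.
\end{proof}

We record two tools. Let $f_s$ be the convolution of $f$ with the centered Gaussian of covariance $s^2I$, and let
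\[
H_n(s)^2=\int e^{-s^2|k|^2}\frac{|\hat\zeta_n(k)|^2}{1+|k|^2}\,\dd k.
\]
By Plancherel's formula,
\begin{equation}\label{smooth}
|\zeta_n(f_s)|\leq C\|f\|_{H^1}H_n(s),\qquad|\zeta_n(f-f_s)|\leq Cs\,\Lip(f)\,|\zeta_n|.
\end{equation}

\begin{lemma}\label{lln}
Let $G_n(z)$ and $G(z)$, $z\in D$, be random vectors in $\rr^q$. Suppose that for all $t,t'\in\rr^q$,
\[
\ee\,e^{it\cdot G_n(z)+it'\cdot G_n(z')}\longrightarrow\ee\,e^{it\cdot G(z)}\,\ee\,e^{it'\cdot G(z')}\quad\text{in measure on }D^2.
\]
Let $\lambda_n\to\lambda$ a.e.\ be uniformly bounded functions on $D$. For $\Psi$ bounded and continuous,
\[
\int_D\Psi(\lambda_n(z),G_n(z))\,\dd z\longrightarrow\int_D\ee\,\Psi(\lambda(z),G(z))\,\dd z\quad\text{in mean}.
\]
If $\ee\int_D|G_n|^2$ is bounded, this extends to continuous $\Psi$ of linear growth in the second variable.
\end{lemma}

\begin{proof}
Choose $z,z'$ independently and uniformly in $D$. By L\'evy's theorem, the pairs $(\lambda_n,G_n)$ at $z$ and at $z'$ converge jointly in law to two independent copies of $(\lambda(z),G(z))$. So the mean of the integral converges and its variance tends to $0$. The last assertion follows by truncation.
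\end{proof}

\subsection{A pair of martingales}
In this section and the next, $d=2$. Let $\dd\theta$ be the uniform probability on the unit circle $\mathbb S^1$, and let $\theta^\perp$ be $\theta$ rotated by a right angle. Let $B$ be a cylindrical Brownian motion on the odd functions in $L^2(\dd\theta)$, with time $t\in[0,1]$ and its natural filtration. For a predictable integrand $h(t,\theta)$, odd in $\theta$, we write $B(h)$ for the It\^o integral, so that $\ee B(h)^2=\ee\iint h^2\,\dd t\,\dd\theta$. Vector integrands are integrated coordinatewise. Put $Z=B(\theta)\in\rr^2$.

\begin{lemma}\label{mart}
For every $\delta>0$ there are bounded predictable real integrands $a,b$, even in $\theta$, such that $P=B(a\theta)$ and $J=Z+B(b\theta^\perp)$ satisfy
\[
|P|\leq1,\qquad\ee(P\cdot Z)>v(0)-\delta,\qquad\ee|J|<v(0)+\delta.
\]
\end{lemma}

\begin{proof}
Let $A(p)=-D^2v(p)$ and $\alpha(p,\theta)=1/(\theta\cdot A(p)\theta)$. By \eqref{MA},
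\begin{equation}\label{avg}
\int\alpha(p,\theta)\,\dd\theta=(\det A(p))^{-1/2}=v(p).
\end{equation}
Fix $\gamma>0$ and $r<1$, and put $\tau=1+\gamma-t$. Solve
\[
\dd p_t=\tau^{-1/2}\int\alpha(p_t,\theta)\,\theta\,B(\dd t,\dd\theta),\qquad p_0=0,
\]
up to the first time $T$ at which $|p_t|=r$ or $t=1$. The coefficients are smooth and bounded up to that time. Let $a=1_{t\leq T}\,\tau^{-1/2}\alpha(p_t,\theta)$. Then $P=p_T$ and $|P|\leq1$.

By It\^o's formula and \eqref{avg}, the drift of $V_t=\sqrt\tau\,v(p_t)$ is
\[
-\frac{v}{2\sqrt\tau}-\frac1{2\sqrt\tau}\int\alpha^2\,\theta\cdot A\theta\,\dd\theta=-\frac v{\sqrt\tau}=-\int a\,\dd\theta.
\]
Hence
\begin{equation}\label{value}
\ee(P\cdot Z)=\ee\iint a\,\dd t\,\dd\theta=\sqrt{1+\gamma}\,v(0)-\ee V_T.
\end{equation}
We have $0\leq V_T\leq\max\big(\sqrt\gamma\,v(0),\sqrt{1+\gamma}\,w(r_0r)/r_0\big)$. So the bound on $\ee(P\cdot Z)$ holds if $\gamma$ is small and $r$ is close to $1$.

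Now let $j_t=-\sqrt\tau\,\nabla v(p_t)$, so that $j_0=0$. Its drift is
\[
\frac1{2\sqrt\tau}\Big(\nabla v+\int\alpha^2\,\nabla_p(\theta\cdot A\theta)\,\dd\theta\Big)
=\frac1{2\sqrt\tau}\nabla_p\Big(v-\int\alpha\,\dd\theta\Big)=0.
\]
Its martingale integrand is $\alpha A\theta$, whose component along $\theta$ equals $1$. Put $b=1_{t\leq T}\,\alpha\,\theta^\perp\cdot A\theta$. Then $j_T=B(1_{t\leq T}(\theta+b\theta^\perp))$, and so
\[
J=j_T+B(1_{t>T}\,\theta),\qquad\ee(j_T\cdot p_T)=\ee\iint a\,\dd t\,\dd\theta.
\]
Since $v$ is radial and decreasing, $j_T\cdot p_T=|j_T||p_T|$. Since $v$ is concave and vanishes on the circle, $|\nabla v(p)|(1-|p|)\leq v(p)$. Thus $|j_T|\leq j_T\cdot p_T+V_T$, and \eqref{value} gives
\[
\ee|j_T|\leq\sqrt{1+\gamma}\,v(0).
\]
On the event $T<1$ we have $|j_T|\geq\sqrt\gamma\,|w'(r_0r)|$, which tends to infinity as $r\to1$. Hence $\pp(T<1)\to0$. Finally $\ee|J|\leq\sqrt{1+\gamma}\,v(0)+\pp(T<1)^{1/2}$. We choose $\gamma$ first and then $r$.
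\end{proof}

Let $\HH$ be the space of smooth real functions with compact support in $(0,1)\times\mathbb S^1$ that are odd in $\theta$, with the norm of $L^2(\dd t\,\dd\theta)$. An even integrand is \textsl{elementary} if it is a finite sum
\begin{equation}\label{elem}
a=\sum_iF_i(B(\mathbf h_i))\,a_i(t,\theta)
\end{equation}
of the following kind. Each $F_i$ is smooth and bounded, with bounded gradient. Each $\mathbf h_i$ is a finite tuple from $\HH$, supported in $\{t\leq t_i\}$. Each $a_i$ is deterministic, smooth, even and compactly supported in $(t_i',1)\times\mathbb S^1$, where $0<t_i<t_i'$.

Elementary integrands are dense among even square-integrable predictable ones. Let $\bar P$ denote the projection of $P$ on the closed unit disc. By Lemma \ref{mart}, for all $\delta,\gamma>0$ there are elementary $a,b$ with
\begin{equation}\label{approx}
\ee|P-\bar P|\leq\gamma/4,\qquad\ee(\bar P\cdot Z)>v(0)-\delta,\qquad\ee|J|<v(0)+\delta.
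\end{equation}

\subsection{The plane}
We need to turn a field which is almost a gradient, and has length at most one, into the gradient of a $1$-Lipschitz function. M\"uller's theorem \cite{Mul} says the following. Let $\mathcal K$ be compact and convex, and let $u_j\in W^{1,1}_{\mathrm{loc}}(\rr^2)$ satisfy $\int\mathrm{dist}(\nabla u_j,\mathcal K)\to0$. Then there are Lipschitz functions $\tilde u_j$ such that $\|\mathrm{dist}(\nabla\tilde u_j,\mathcal K)\|_\infty\to0$ and the Lebesgue measure of $\{u_j\neq\tilde u_j\}$ tends to $0$.

\begin{lemma}\label{trunc}
For every $\delta>0$ there is $\gamma>0$ with the following property. If $u$ is smooth and supported in $\{|z|\leq3/2\}$, and if $Y$ is a vector field with $|Y|\leq1$ and $\|\nabla u-Y\|_1\leq\gamma$, then $\|\nabla f-Y\|_2\leq\delta$ for some $f\in\LL$.
\end{lemma}

\begin{proof}
Take any sequence $u_j,Y_j$ as in the statement with $\gamma_j\to0$, and apply M\"uller's theorem with $\mathcal K$ the unit disc. On $\{|z|\geq3/2\}$, the function $\tilde u_j$ vanishes outside a set of small measure. Being uniformly Lipschitz, it tends to $0$ uniformly there.

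Multiply $\tilde u_j$ by a fixed cutoff, equal to $1$ on $\{|z|\leq3/2\}$ and supported in $D$. The product equals $u_j$ wherever $\tilde u_j$ does, and its Lipschitz constant is at most $1+o(1)$. Dividing by $1+o(1)$, we obtain $f_j\in\LL$. The fields $\nabla f_j-Y_j$ are bounded by $2$ and tend to $0$ in $L^1$, hence in $L^2$.
\end{proof}

\begin{prop}\label{plane}
Let $d=2$ and assume {\rm(P1)} and {\rm(P2)}. Then $\|\zeta_n\|/\sqrt{\log n}$ is bounded in $L^2$ and converges in probability to $c_2\int\sqrt\rho$.
\end{prop}

\begin{proof}
Let $L=\frac12\log n$. For $h\in\HH$ define a real kernel $K_n^h$ and a random field $g_n[h]$ by
\[
\widehat{K_n^h}(k)=-i\sqrt{\frac{2\pi}L}\;\frac1{|k|}\,h\Big(\frac{\log|k|}L,\frac k{|k|}\Big),\qquad g_n[h]=K_n^h*\zeta_n.
\]
By Plancherel's formula, $\|K_n^h\|_2=\|h\|$.

\smallskip\noindent\textit{Step 1: the fields at one point.}
For some $\beta>0$, the transform of $K_n^h$ is supported in $n^{2\beta}\leq|k|\leq n^{1/2-\beta}$. Its derivatives of order $q$ are $O(|k|^{-1-q})$. Therefore $\|K_n^h\|_\infty=o(\sqrt n)$, $\Lip(K_n^h)\leq Cn$, and
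\[
|K_n^h(z)|+|\nabla K_n^h(z)|\leq C_q|z|^{-q}n^{2\beta(2-q)}\qquad(q\geq3).
\]
Cutting $K_n^h$ off smoothly at radius $n^{-\beta}$ changes it by $O(n^{-1})$ in $L^\infty$ and in $W^{1,1}$. This produces a probe $K_n$ with $\int\psi_n\circ K_n\to-\|h\|^2/2$. So (P2) gives, in measure on $D^2$,
\begin{equation}\label{gauss}
\ee\,e^{ig_n[h](z)+ig_n[h'](z')}\longrightarrow\exp\Big(-\tfrac12\rho(z)\|h\|^2-\tfrac12\rho(z')\|h'\|^2\Big).
\end{equation}
Summing (P1) over dyadic annuli, we get $\ee\|g_n[h]\|_2^2\leq C\|h\|_\infty^2$. Thus Lemma \ref{lln}, with linear growth, applies to $G_n=g_n[\mathbf h]$ and $G(z)=\sqrt{\rho(z)}\,B(\mathbf h)$, for any finite tuple $\mathbf h$.

\smallskip\noindent\textit{Step 2: removing the extreme frequencies.}
Fix $\delta\in(0,1/4)$. Let $0\leq\chi(t)\leq1$ be smooth, compactly supported in $(0,1)$, and equal to $1$ on $[\delta,1-\delta]$. Put
\[
X_n=g_n[\chi\theta],\qquad S_n=\sup_{f\in\LL}\int\nabla f\cdot X_n.
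\]
The Fourier transform of $\mathrm{div}\,X_n$ is $\sqrt{2\pi/L}\,\chi(\log|k|/L)\,\hat\zeta_n(k)$. Summing (P1) over dyadic annuli again,
\[
\ee\int\Big|e^{-|k|^2/(2n)}-\chi\Big(\frac{\log|k|}L\Big)\Big|^2\frac{|\hat\zeta_n(k)|^2}{1+|k|^2}\,\dd k\leq C(\delta L+1).
\]
The set $\LL$ is symmetric and bounded in $H^1$. Using Plancherel's formula, and the second bound of \eqref{smooth} with $s=n^{-1/2}$, we obtain
\begin{equation}\label{reduce}
\limsup_n\ee\Big(\sqrt{2\pi/L}\,\|\zeta_n\|-S_n\Big)^2\leq C\delta.
\end{equation}
Also $\ee S_n^2\leq C\,\ee\|X_n\|_2^2\leq C$. These constants do not depend on $\delta$. In particular the $L^2$ bound is proved.

\smallskip\noindent\textit{Step 3: martingale transforms are almost gradients.}
Let $\gamma$ be given by Lemma \ref{trunc}, and take elementary $a,b$ satisfying \eqref{approx}. Fix $\sigma>0$, and let $\Omega=\{\rho>\sigma\}$ and $\lambda=1_\Omega/\sqrt\rho$. Mollify $\lambda$ at scale $1/L$. The resulting functions $\lambda_n$ are uniformly bounded, converge a.e.\ to $\lambda$, are supported in $\{|z|\leq3/2\}$ for large $n$, and satisfy $|\nabla\lambda_n|\leq CL$.

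Consider one term of \eqref{elem}, and put $F_{n,i}=F_i(\lambda_ng_n[\mathbf h_i])$. Define $\phi_{n,i}$ by
\[
\hat\phi_{n,i}(k)=-\sqrt{\frac{2\pi}L}\;\frac{\hat\zeta_n(k)}{|k|^2}\,a_i\Big(\frac{\log|k|}L,\frac k{|k|}\Big).
\]
Then $\nabla\phi_{n,i}=g_n[a_i\theta]$ and $\nabla^\perp\phi_{n,i}=g_n[a_i\theta^\perp]$. By (P1) and the conditions on the supports,
\[
\ee\|\phi_{n,i}\|_2^2\leq Ce^{-2t_i'L},\qquad\ee\|\nabla F_{n,i}\|_2^2\leq CL^2e^{2t_iL}.
\]
Since $0<t_i<t_i'$, it follows that
\begin{equation}\label{separ}
\ee\|\phi_{n,i}\nabla F_{n,i}\|_1+\ee\|\phi_{n,i}\nabla\lambda_n\|_1\longrightarrow0.
\end{equation}
The same holds for the terms of $b$. We mark the objects attached to $b$ with a prime.

\smallskip\noindent\textit{Step 4: upper bound.}
The field $\nabla^\perp\sum_iF_{n,i}'\phi_{n,i}'$ is divergence free, so adding it to $X_n$ does not change $S_n$. By \eqref{separ},
\[
S_n\leq\int_D\Big|X_n+\sum_iF_{n,i}'\,g_n[b_i\theta^\perp]\Big|+o(1),
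\]
with an error tending to $0$ in mean. By Lemma \ref{lln}, the integral converges in mean. On $\Omega$ we have $\lambda\sqrt\rho=1$, so the limiting integrand is
\[
\sqrt\rho\;\ee|B(\chi\theta)+B(b\theta^\perp)|\leq\sqrt\rho\,\big(v(0)+\delta+\sqrt{2\delta}\big).
\]
Off $\Omega$ it is at most $C_b\sqrt\sigma$, where $C_b$ does not depend on $\sigma$.

\smallskip\noindent\textit{Step 5: lower bound.}
Put
\[
u_n=\lambda_n\sum_iF_{n,i}\phi_{n,i},\qquad P_n=\lambda_n\sum_iF_{n,i}\,g_n[a_i\theta].
\]
By \eqref{separ}, $\ee\|\nabla u_n-P_n\|_1\to0$. Let $\bar P_n$ be the pointwise projection of $P_n$ on the unit disc. Lemma \ref{lln} gives, in mean,
\begin{gather*}
\|P_n-\bar P_n\|_1\longrightarrow|\Omega|\,\ee|P-\bar P|\leq\pi\gamma/4<\gamma,\\
\int\bar P_n\cdot X_n\longrightarrow\ee\big(\bar P\cdot B(\chi\theta)\big)\int_\Omega\sqrt\rho\ \geq\ \big(v(0)-\delta-\sqrt{2\delta}\big)\int_\Omega\sqrt\rho.
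\end{gather*}
So with probability tending to one, Lemma \ref{trunc} applies to $u_n$ and $Y=\bar P_n$. On that event,
\[
S_n\geq\int\bar P_n\cdot X_n-\delta\|X_n\|_2.
\]

Let $n\to\infty$, then $\sigma\to0$, and then $\delta\to0$. Steps 4 and 5 and \eqref{reduce} show that $\sqrt{2\pi/L}\,\|\zeta_n\|\to v(0)\int\sqrt\rho$ in probability. Since $2\pi/L=4\pi/\log n$, this is the claim.
\end{proof}

\subsection{Higher dimensions}
Here only the scale $n^{-1/d}$ contributes. The point is that an optimal test function gains nothing from having a non-zero slope at larger scales.

\begin{prop}\label{high}
Let $d\geq3$ and assume {\rm(P1)} and {\rm(P2)}. Then $\mathcal N_n=n^{1/d-1/2}\|\zeta_n\|$ is bounded in $L^2$ and converges in probability to $c_d\int\rho^{1-1/d}$.
\end{prop}

\begin{proof}
By (P1), $\ee H_n(s)^2\leq Cs^{2-d}$ for $s\leq1$. So \eqref{smooth} with $s=n^{-1/d}$ gives the $L^2$ bound.

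\smallskip\noindent\textit{Step 1: local limits.}
Define $\Gamma_n^z(g)=\sqrt n\,\zeta_n\big(g(n^{1/d}(\cdot-z))\big)$, and put $U_\ell^*(\Gamma)=\sup_{|p|\leq1}U_\ell(\Gamma,p)$. If $g$ is Lipschitz with compact support, then $\sqrt n\,g(-n^{1/d}\,\cdot)$ is a probe. So by (P2), Lemma \ref{lln} applies to finitely many values $\Gamma_n^z(g)$, with limit $\Gamma^{\rho(z)}(g)$.

The test functions in $U_\ell^*$ form a totally bounded set in the uniform norm, and $\ee\int|\Gamma_n^z|(Q_\ell)\,\dd z\leq C\ell^d$. Approximating by finite nets, we get for each $A>0$
\begin{equation}\label{local}
\int_D\min\big(U_\ell^*(\Gamma_n^z),A\big)\,\dd z\longrightarrow\int_D\ee\min\big(U_\ell^*(\Gamma^{\rho(z)}),A\big)\,\dd z\quad\text{in mean}.
\end{equation}
The same holds for $U_\ell(\cdot,0)$.

Let $b(\ell)=\ell^{-d}\ee U_\ell(\Gamma^1,0)$ and $b^*(\ell)=\ell^{-d}\ee U_\ell^*(\Gamma^1)$. By scaling, at intensity $\lambda$ these become $\lambda^{1-1/d}b(\ell\lambda^{1/d})$ and $\lambda^{1-1/d}b^*(\ell\lambda^{1/d})$. Packing a large cube with smaller ones shows that $b(\ell)\to c_d$.

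\smallskip\noindent\textit{Step 2: lower bound.}
Glue test functions over a grid of side $\ell n^{-1/d}$, and average over the translations of the grid. For large $n$ this gives
\[
\mathcal N_n\geq\ell^{-d}\int_DU_\ell(\Gamma_n^z,0)\,\dd z.
\]
Use \eqref{local}, and let $A\to\infty$ and then $\ell\to\infty$. We obtain the lower bound $c_d\int\rho^{1-1/d}$ in probability. Applied to Example \ref{ex-iid}, this and the $L^2$ bound show that $c_d<\infty$.

\smallskip\noindent\textit{Step 3: slopes do not help.}
The function $p\mapsto\ee U_\ell(\Gamma^1,p)$ is concave, and it is even by reflection. So it is largest at $0$. Adding one point changes $U_\ell$ by at most $\ell$. By the Poincar\'e inequality for Poisson processes, the variance of $U_\ell(\Gamma^1,p)$ is therefore at most $\ell^{d+2}=o(\ell^{2d})$.

If $g$ is admissible for $p$, then $(1-\delta)g$ is admissible for every $p'$ within $\delta$ of $(1-\delta)p$. So $(1-\delta)U_\ell^*$ is at most the maximum of $U_\ell(\cdot,p')$ over a finite $\delta$-net. It follows that $b^*(\ell)\to c_d$. Since $b^*(\ell)\leq2\ell$, the function $b^*$ is also bounded.

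\smallskip\noindent\textit{Step 4: upper bound.}
Fix $\delta\in(0,1/2)$, $\ell_0\geq1$, and a small $\gamma\leq\delta$ to be chosen in terms of $\delta$. Put $s_j=\ell_0\gamma^{-2j}n^{-1/d}$, and let $f\in\LL$. Plancherel's formula gives
\[
\sum_{j\geq0}\|\nabla f_{s_j}-\nabla f_{s_{j+1}}\|_2^2\leq\|\nabla f\|_2^2.
\]
Choose $j\leq\gamma^{-2}$ whose term is at most $C\gamma^2$. Take any grid of side $h=s_j/\gamma=\gamma s_{j+1}$. The number $\ell=hn^{1/d}$ belongs to a finite set $\mathcal F\subset[\ell_0,\infty)$ which depends neither on $n$ nor on $f$.

For a cube $Q$ meeting $D$, with center $z_Q$, let $p_Q=\nabla f_{s_{j+1}}(z_Q)$. Since $|D^2f_s|\leq C/s$,
\[
\sum_Q\int_Q|\nabla f_{s_j}-p_Q|^2\leq C\gamma^2.
\]
Call $Q$ good if the mean of $|\nabla f_{s_j}-p_Q|^2$ on $Q$ is at most $\gamma$ and $U_\ell^*(\Gamma_n^{z_Q})\leq A$. The other cubes have total volume at most $C\gamma+C\ell^{d+1}|\zeta_n|/(A\sqrt n)$. We work on the event $|\zeta_n|\leq\sqrt n/\delta$, whose complement has probability at most $C\delta^2$. There this volume is at most $C\delta$, if $A$ is large.

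On a good cube, Morrey's inequality shows that $f_{s_j}$ is within $C\gamma^{1/(2d)}h$ of an affine function $l_Q$ of slope $p_Q$. Also $|f-f_{s_j}|\leq C\gamma h$. We choose $\gamma$ so that $|f-l_Q|\leq\delta^2h$ on $Q$. Let $g_Q$ be $(1-\delta)(f-l_Q)$ clipped between $\pm\delta\,\mathrm{dist}(\cdot,Q^c)$. Then
\[
|\nabla g_Q+(1-\delta)p_Q|\leq1,
\]
and inside $Q$ the clipping acts only within distance $\delta h$ of the boundary. Consequently $e=f-f_{s_j}-\sum_{Q\text{ good}}g_Q$ satisfies $\Lip(e)\leq4$ and, for large $n$, $\|e\|_{H^1}\leq C\sqrt\delta$.

We bound $\zeta_n(f_{s_j})$ by \eqref{smooth}, using $H_n(s_j)\leq H_n(s_0)$. We bound $\zeta_n(e)$ by \eqref{smooth} with $s=(\delta/n)^{1/d}$. Both bounds are uniform in $f$ and in the grid. Averaging over translations of the grid and taking the supremum over $f$, we get
\[
\mathcal N_n\leq\max_{\ell\in\mathcal F}\ \ell^{-d}\int_D\min\big(U_\ell^*(\Gamma_n^z),A\big)\,\dd z+\mathcal R_n,\qquad
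\ee\mathcal R_n\leq C\big(\ell_0^{1-d/2}+\delta^{1/d}\big).
\]
By \eqref{local}, the maximum converges to a number not larger than $\int\rho^{1-1/d}\sup_{\ell\geq\ell_0}b^*(\ell\rho^{1/d})$. We conclude by Step 3 and dominated convergence, letting $\ell_0\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{End of the proof, and a corollary}\label{end}

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{dyn}, \ref{plane} and \ref{high}, the variables
\[
\Delta_n=\frac{\|\zeta_n\|}{\sqrt n\,\alpha_n}-c_d\int\rho^{1-1/d}
\]
tend to $0$ in probability and are bounded in $L^2$. Under Hypothesis \ref{H1} this proves the theorem.

Under Hypothesis \ref{H2} these statements hold for $m$. The law in (T3) has density $R_0/\bar R\in L^2(m)$, so $\Delta_n\to0$ in mean for that law as well. Counting the points which are added or removed,
\[
\big\|\sqrt n(\Epert-\nu)-\zeta_n\big\|\leq\frac C{\sqrt n}\Big(1+R_0+\Big|\sum_{i=1}^NR_i-n\Big|\Big).
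\]
By (T1), the right side is bounded in $L^2(m)$. So it is bounded in mean under the law in (T3). Since $\sqrt n\,\alpha_n\to\infty$, it is negligible.
\end{proof}

Recall that a sequence satisfies the \textsl{polynomial concentration inequality with moment $q$} if every separately Lipschitz function $K$ of finitely many terms satisfies
\[
\|K-\ee K\|_q\leq C\Big(\sum_j\Lip_j(K)^2\Big)^{1/2}.
\]
The \textsl{exponential} inequality is $\ee e^{K-\ee K}\leq\exp(C\sum_j\Lip_j(K)^2)$, and it implies all the polynomial ones. Each of them passes from the signal to the observed system \cite[Theorem 1]{Mal}.

\begin{coro}\label{as}
Under the assumptions of Theorem \ref{main}, suppose that the signal satisfies the polynomial concentration inequality with some moment $q>2$. Then
\[
\frac{\kappa(\Epert,\nu)}{\alpha_n}\longrightarrow c_d\int\rho^{1-1/d}\quad\text{almost surely}.
\]
\end{coro}

\begin{proof}
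For an interval $I$ of integers let $M_I=\|\sum_{j\in I}(\delta_{y_j}-\nu)\|$. This is $1$-Lipschitz in each $y_j$, $j\in I$. Fix a small $\gamma>0$, and let $n_k=\lfloor(1+\gamma)^k\rfloor$. Let $M_k^*$ be the maximum of $M_I$ over the initial segments $I$ of $[n_k,n_{k+1})$. It is also separately $1$-Lipschitz.

By concentration, each of $M_{[0,n_k)}$ and $M_k^*$ differs from its mean by more than $\delta n_k\alpha_{n_k}$ with probability $O((\log n_k)^{-q/2})$. This is summable in $k$. By the Borel-Cantelli lemma and Theorem \ref{main}, it remains to show that $\ee M_k^*\leq C\sqrt\gamma\,n_k\alpha_{n_k}$ for large $k$.

Theorem \ref{main} and concentration give $\|M_I\|_q\leq C\sqrt{|I|}\sqrt{n_k}\,\alpha_{n_k}$ for $|I|\leq n_k$. Let $2^s\leq3\gamma n_k$ be the least power of two with $2^s\geq n_{k+1}-n_k$. An initial segment is a union of dyadic intervals, at most one of each length. Hence
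\[
\ee M_k^*\leq C\sum_{j=0}^s2^{j/q}\,2^{(s-j)/2}\sqrt{n_k}\,\alpha_{n_k}\leq C\sqrt\gamma\,n_k\alpha_{n_k}.\qedhere
\]
\end{proof}

\section{Applications}

\subsection{The observed H\'enon attractor}
Let $T$ be a H\'enon map with Benedicks-Carleson parameters and let $\mu$ be its SRB measure. Let the noise be uniform in the unit disc, and fix any $\varepsilon>0$. The density of the observations is $\rho(z)=\mu(B_\varepsilon(z))/(\pi\varepsilon^2)$. By Example \ref{ex-young} and Corollary \ref{as}, almost surely
\[
\kappa(\Epert,\nu)\sim\frac1{2\pi r_0\,\varepsilon}\Big(\int\sqrt{\mu(B_\varepsilon(z))}\,\dd z\Big)\sqrt{\frac{\log n}n}.
\]

\subsection{Distance to the invariant measure}
Assume Hypothesis \ref{H1} or \ref{H2}, and suppose that the signal satisfies the exponential concentration inequality. We have $\kappa(\nu,\mu)\leq\varepsilon$. Combining Theorem \ref{main} with \cite[Theorem 1]{Mal}, we find a deterministic sequence $\delta_n\to0$ such that for all $n\geq2$ and $t>0$,
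\[
\pp\Big(\kappa(\Epert,\mu)>\varepsilon+\Big(c_d\int\rho^{1-1/d}+\delta_n\Big)\alpha_n+\frac t{\sqrt n}\Big)\leq e^{-t^2/(C(1+\varepsilon^2))}.
\]
This is the estimate in dimension larger than one that was missing in \cite{Mal}. Our proof gives no rate for $\delta_n$.

\subsection{Orbits without noise}
The baker's map satisfies the exponential concentration inequality, being a H\"older image of a Bernoulli shift \cite[Theorem 2.4]{ChGo}. By Example \ref{ex-baker} and Corollary \ref{as}, Lebesgue almost every orbit satisfies
\[
\kappa\Big(\frac1n\sum_{j<n}\delta_{T^jx},\mathrm{Leb}\Big)\sim\frac1{2\sqrt\pi\,r_0}\sqrt{\frac{\log n}n}.
\]
The constant is the same as for independent uniform points, although $T$ maps the first $n$ points of the orbit to themselves, with one exception.

\subsection{Matching two time series}
Let $(y_j)$ and $(y_j')$ be independent copies of a planar observed system satisfying Hypothesis \ref{H1} or \ref{H2}. The proof of Proposition \ref{plane} uses only (P1) and \eqref{gauss}. Both hold for the difference of the two fluctuation fields, with $2\rho$ in place of $\rho$. By the comparison in Section \ref{end} and Kantorovich duality,
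\[
\frac1{\sqrt{n\log n}}\min_\pi\sum_{j<n}|y_j-y_{\pi(j)}'|\longrightarrow\frac1{\sqrt{2\pi}\,r_0}\int\sqrt\rho\quad\text{in probability},
\]
where the minimum is over all permutations. For independent uniform points in the unit square, the limit in the theorem of Ajtai, Koml\'os and Tusn\'ady thus exists and equals $1/(\sqrt{2\pi}\,r_0)\approx0.34$.

\begin{thebibliography}{99}

\bibitem{AD}
J.~Aaronson and M.~Denker.
\newblock Local limit theorems for partial sums of stationary sequences generated by Gibbs-Markov maps.
\newblock {\em Stoch. Dyn.}, 1:193--237, 2001.

\bibitem{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady.
\newblock On optimal matchings.
\newblock {\em Combinatorica}, 4:259--264, 1984.

\bibitem{AST}
L.~Ambrosio, F.~Stra, and D.~Trevisan.
\newblock A PDE approach to a 2-dimensional matching problem.
\newblock {\em Probab. Theory Related Fields}, 173:433--477, 2019.

\bibitem{BB}
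F.~Barthe and C.~Bordenave.
\newblock Combinatorial optimization over two random point sets.
\newblock In {\em S\'eminaire de Probabilit\'es XLV}, pages 483--535. Springer, 2013.

\bibitem{BY}
M.~Benedicks and L.-S. Young.
\newblock Markov extensions and decay of correlations for certain H\'enon maps.
\newblock {\em Ast\'erisque}, 261:13--56, 2000.

\bibitem{BL}
S.~Bobkov and M.~Ledoux.
\newblock A simple Fourier analytic proof of the AKT optimal matching theorem.
\newblock {\em Ann. Appl. Probab.}, 31:2567--2584, 2021.

\bibitem{Bou}
J.~Bourgain.
\newblock Some remarks on Banach spaces in which martingale difference sequences are unconditional.
\newblock {\em Ark. Mat.}, 21:163--168, 1983.

\bibitem{CLPS}
S.~Caracciolo, C.~Lucibello, G.~Parisi, and G.~Sicuro.
\newblock Scaling hypothesis for the Euclidean bipartite matching problem.
\newblock {\em Phys. Rev. E}, 90:012118, 2014.

\bibitem{CMOW}
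G.~Chatzigeorgiou, P.~Morfe, F.~Otto, and L.~Wang.
\newblock The Gaussian free-field as a stream function: asymptotics of effective diffusivity in infra-red cut-off.
\newblock arXiv preprint, 2022.

\bibitem{ChCS}
J.-R. Chazottes, P.~Collet, and B.~Schmitt.
\newblock Statistical consequences of the Devroye inequality for processes. Applications to a class of non-uniformly hyperbolic dynamical systems.
\newblock {\em Nonlinearity}, 18:2341--2364, 2005.

\bibitem{ChGo}
J.-R. Chazottes and S.~Gou\"ezel.
\newblock Optimal concentration inequalities for dynamical systems.
\newblock {\em Comm. Math. Phys.}, 316:843--889, 2012.

\bibitem{CM}
N.~Clozeau and F.~Mattesini.
\newblock Annealed quantitative estimates for the quadratic 2D-random matching problem.
\newblock {\em Probab. Theory Related Fields}, 190, 2024.

\bibitem{DY}
V.~Dobri\'c and J.~E. Yukich.
\newblock Asymptotics for transportation cost in high dimensions.
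\newblock {\em J. Theoret. Probab.}, 8:97--118, 1995.

\bibitem{FG}
N.~Fournier and A.~Guillin.
\newblock On the rate of convergence in Wasserstein distance of the empirical measure.
\newblock {\em Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem{Gou}
S.~Gou\"ezel.
\newblock Central limit theorem and stable laws for intermittent maps.
\newblock {\em Probab. Theory Related Fields}, 128:82--122, 2004.

\bibitem{Klo}
B.~Kloeckner.
\newblock Empirical measures: regularity is a counter-curse to dimensionality.
\newblock arXiv:1802.04038, 2018.

\bibitem{Mal}
C.~Maldonado.
\newblock Fluctuation bounds for chaos plus noise in dynamical systems.
\newblock arXiv:1112.3696, 2011.

\bibitem{Mul}
S.~M\"uller.
\newblock A sharp version of Zhang's theorem on truncating sequences of gradients.
\newblock {\em Trans. Amer. Math. Soc.}, 351:4585--4597, 1999.

\bibitem{Tal}
M.~Talagrand.
\newblock {\em Upper and lower bounds for stochastic processes}.
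\newblock Springer, Heidelberg, 2014.

\bibitem{You}
L.-S. Young.
\newblock Statistical properties of dynamical systems with some hyperbolicity.
\newblock {\em Ann. of Math. (2)}, 147:585--650, 1998.

\end{thebibliography}

\end{document}
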